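\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Th}{T_{\mathrm{h}}}
\newcommand{\Tc}{T_{\mathrm{c}}}
\newcommand{\Tp}{T_{\mathrm{per}}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\LARGE\bf The Cost of Merging Delay-Free Networks in Event-Triggered Multi-Agent Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what it costs to replace the independent networks of a nonlinear multi-agent tracking system by one shared network. Transmissions are delay-free, and one packet refreshes one node. Node $i$ is known only through the constants $(\gamma_i,L_i)$ of the emulation approach, which give a dedicated network a sampling bound $T_i$. We first characterize exactly the supremum $T^*$ of the sampling periods that a causal scheduler can guarantee for all systems with these constants. A protocol and an event-triggered mechanism are designed for every smaller period. Next, we compare $T^*$ with the period $\Th=(\sum_i1/T_i)^{-1}$ that preserves the total sampling rate. We prove the sharp bounds $\Th/2<T^*\le\Th$, with $T^*=\Th$ if and only if the numbers $T_i/\Th$ are the moduli of an exact covering system of the integers. Furthermore, the Try-Once-Discard protocol is optimal for identical nodes. Under the usual norm bound on the error dynamics, its classical sampling bound is enlarged by a factor of at least $2.26$, and this guaranteed factor tends to $\pi$ as the number of nodes grows. Finally, when all $L_i$ vanish, we solve the two-node case explicitly and prove $T^*\ge2\Th/3$ for any number of nodes, whereas periodic schedules cannot guarantee any fraction above $1/2$.
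\end{abstract}

\section{Introduction}

A common way to design a networked control system is emulation. The controller is designed without the network, and one then bounds how slowly the network may run \cite{WYB,NT,CTN}. The bound, called the maximally allowable sampling period (MASP), depends on the plant only through a gain $\gamma$ and a growth rate $L$. The approach has been extended to delays \cite{HTWN,YC} and to periodic event-triggered control over several networks \cite{WPNH}. Ren and Dimarogonas \cite{RD} developed it for the tracking control of multi-agent systems (MAS) in which every agent has its own network, its own event-triggered mechanism (ETM) and its own MASP.

After their Assumption~2, they remark that a group of agents may share a network. This suggests a question. If agent $i$ needs $1/T_i$ sampling instants per unit time on its own network, do $\sum_i1/T_i$ instants per unit time suffice on a shared one? Existing bounds do not settle this even for identical agents. For many such agents with $L=0$, the bound of \cite{CTN} for the Try-Once-Discard (TOD) protocol asks for about $\pi$ times that rate. The refinements in \cite{TNT,HPNH,HA} use persistently exciting protocols, lower bounds on the intervals or further plant information, and the methods of \cite{DHWH,LFH} need a linear model. If the order of transmissions is fixed in advance, meeting individual deadlines is the pinwheel problem \cite{Holte,Kaw,KM}, which was applied to control in \cite{BZFC}. A protocol that reads the errors, however, need not meet any deadline. The closest impossibility result we know is \cite{AH}. It shows, for a single linear loop, that event triggering cannot beat periodic sampling in both worst-case gain and rate.

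In this paper, we answer the question for delay-free networks, in the worst case over all systems with given constants $(\gamma_i,L_i)$. Our first contribution is an exact characterization of the MASP $T^*$ of the shared network. The condition is of Lyapunov--Metzler type \cite{GC,CBDR}. Its sufficiency combines two known ideas: choosing the node that minimizes a family of quadratic forms \cite{GC,DHWH,AHe}, and the max-type Lyapunov function of \cite{WPNH,RD}. The main point is necessity. The worst-case payoff is concave in the \emph{squared} errors, so a separation argument produces either a solution of the condition or one system that defeats every causal scheduler.

Our second contribution is to evaluate this characterization. Merging never lowers the total sampling rate and always costs less than a factor of two. It is free exactly when the normalized periods are the moduli of an exact covering system. For identical nodes it is free, and plain TOD attains the optimum. The factor $\pi$ above is therefore due to the Lyapunov function used in the literature, and it disappears when the errors are weighted by rank. For unequal nodes with $L_i=0$, reading the errors has a provable advantage: it always secures two thirds of the ideal period, whereas periodic schedules cannot always secure more than one half.

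Section~\ref{sec-pre} collects preliminaries, and Section~\ref{sec-prob} states the problem. Section~\ref{sec-main} gives the design and the general results. Explicit periods are derived in Section~\ref{sec-exp}. Examples and conclusions follow in Sections~\ref{sec-ex} and~\ref{sec-con}, and the proofs are in the appendices.

\section{Preliminaries}\label{sec-pre}

The Euclidean norm is $|\cdot|$, and $a_+:=\max\{a,0\}$. Let $\mathcal N:=\{1,\ldots,N\}$. For $e=(e_1,\ldots,e_N)$, the vector $e^{[j]}$ is $e$ with its $j$-th block set to zero. Vector inequalities are componentwise. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones.

\subsection{Riccati Flow}

Given $\gamma_i>0$ and $L_i\ge0$, define
\begin{equation}\label{eq-clock}
\vartheta_i(p):=\int_0^p\frac{dv}{\gamma_i^2+2L_iv+v^2},\qquad T_i:=\vartheta_i(\infty).
\end{equation}
The number $T_i$ is the sampled-data bound of \cite{NTC}. The function $\vartheta_i$ is strictly increasing and strictly concave on $[0,\infty)$. Its inverse $P_i$ solves
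\begin{equation}\label{eq-ric}
\dot P=\gamma_i^2+2L_iP+P^2
\end{equation}
on $[0,T_i)$ with $P_i(0)=0$. For $0<\tau<T_i$, the flow of \eqref{eq-ric} is
\[
R_i^\tau(p):=P_i(\vartheta_i(p)+\tau),\quad 0\le p<C_i^\tau:=P_i(T_i-\tau),
\]
and $R_i^0$ is the identity.

Let $s_i$ solve $\ddot s=(L_i^2-\gamma_i^2)s$ with $s(0)=0$ and $\dot s(0)=1$. Differentiation shows that, with $s_i,\dot s_i$ evaluated at $\tau$,
\begin{equation}\label{eq-mob}
R_i^\tau(p)=\frac{\gamma_i^2s_i+(\dot s_i+L_is_i)p}{\dot s_i-L_is_i-s_ip}
=-A_i^\tau+\frac{(B_i^\tau)^2}{C_i^\tau-p},
\end{equation}
where $A_i^\tau=\dot s_i/s_i+L_i$, $B_i^\tau=1/s_i$ and $C_i^\tau=\dot s_i/s_i-L_i$. Hence $T_i$ is the first zero of $\dot s_i-L_is_i$, and $s_i>0$ on $(0,T_i]$. The map $R_i^\tau(p)$ is increasing in $\tau$ and $p$, and convex in $p$. If $L_i=0$, then $T_i=\pi/(2\gamma_i)$ and
\begin{equation}\label{eq-tan}
R_i^\tau(\gamma_i\tan\alpha)=\gamma_i\tan(\alpha+\gamma_i\tau).
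\end{equation}

\subsection{Pinwheel Schedules and Covering Systems}

Positive integers $a_1,\ldots,a_N$ are \emph{schedulable} if some sequence in $\mathcal N$ contains each $i$ among any $a_i$ consecutive terms. The sequence can then be taken periodic \cite{Holte}. We use two known results.
\begin{itemize}
\item[(F1)] Powers of two with $\sum_i1/a_i\le1$ are schedulable \cite{Holte}.
\item[(F2)] Positive integers with $\sum_i1/a_i\le5/6$ are schedulable \cite{Kaw}.
\end{itemize}
The proof of (F2) is computer-assisted, and only Theorem~\ref{thm-5} depends on it. Numbers $a_1,\ldots,a_N$ are the \emph{moduli of an exact covering system} if they are positive integers and $\mathbb Z$ is the disjoint union of residue classes $c_i+a_i\mathbb Z$, $i\in\mathcal N$.

\section{Problem Formulation}\label{sec-prob}

\subsection{Tracking Model}

Consider $N\ge2$ nodes. A node is a set of signals sent in one packet, such as all signals of one agent. Between transmissions, the closed loop has the form derived in \cite{RD},
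\begin{equation}\label{eq-sys}
\dot x=f(x,e,d,w),\qquad \dot e_i=g_i(x,e,d,w),\quad i\in\mathcal N,
\end{equation}
with $f$ and $g_i$ continuous. The state $x$ contains the tracking error $\eta$, and $e_i$ is the network-induced error of node $i$. The signal $d$ is the feedforward input. The signal $w$ collects the disturbances and the network-induced errors of the reference and the feedforward, which are treated as inputs as in \cite{RD}. Both signals are measurable and bounded.

\begin{assumption}\label{asn-1}
There exist nonnegative $C^1$ functions $V,\varphi$ of $x$, nonnegative functions $H_i,K$ of $(x,e,d,w)$, $\alpha_1,\alpha_2,\zeta\in\mathcal K_\infty$, $\mu,\theta>0$ and $\bar L\in\R$ such that, everywhere, $\alpha_1(|\eta|)\le V$, $V+\varphi\le\alpha_2(|x|)$ and
\begin{align}
\langle e_i,g_i\rangle&\le|e_i|(L_i|e_i|+H_i),\label{eq-g}\\
\langle\nabla V,f\rangle&\le-\mu V+\sum_i[(\gamma_i^2-\theta)|e_i|^2-H_i^2]\nonumber\\
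&\quad-K-\varphi+\zeta(|w|),\label{eq-V}\\
\langle\nabla\varphi,f\rangle&\le\bar L\varphi+K+\sum_iH_i^2+\zeta(|w|).\label{eq-phi}
\end{align}
\end{assumption}

This is the delay-free form of Assumptions~5 and~6 of \cite{RD} with $W_i=|e_i|$. The function $\varphi$ is the measured triggering threshold, and $\varphi=K=0$ is allowed. We fix the constants $(\gamma_i,L_i)$ and denote by $\mathcal P$ the class of all systems \eqref{eq-sys} that satisfy Assumption~\ref{asn-1}.

\subsection{Transmission over a Shared Network}

\begin{assumption}\label{asn-2}
The sampling instants satisfy $t_0=0$, $t_k\to\infty$ and $0<t_{k+1}-t_k\le T$. At each $t_k$ with $k\ge1$, at most one node is served. Serving node $j$ replaces $e$ by $e^{[j]}$ without delay and leaves $x$ unchanged.
\end{assumption}

A \emph{scheduler} is a deterministic rule that decides at $t_k$, from the history of the signals up to $t_k$, whether a node is served and which one. It therefore comprises both a protocol and an ETM. The tracking goal is input-to-state stability (ISS): for some $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K_\infty$,
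\begin{equation}\label{eq-iss}
|(\eta(t),e(t))|\le\beta(|(x(0),e(0))|,t)+\alpha(\|w\|_\infty)
\end{equation}
holds along all solutions, for all inputs and all sampling sequences in Assumption~\ref{asn-2}.

\begin{definition}
The \emph{shared MASP} $T^*$ is the supremum of all $T$ for which some scheduler renders every system in $\mathcal P$ ISS. The number $\Tp$ is defined in the same way, with only fixed periodic sequences of nodes allowed.
\end{definition}

Dedicated networks running at the bounds $T_i$ have total sampling rate $\sum_i1/T_i$. Our objective is to determine $T^*$ and compare it with the period that has the same rate,
\[
\Th:=\Big(\sum_{i}1/T_i\Big)^{-1}.
\]

\section{Tracking Performance over the Shared Network}\label{sec-main}

\subsection{Protocol and Event-Triggered Mechanism}

\begin{definition}\label{def-cert}
Let $0<T<\min_iT_i$. A \emph{$T$-certificate} is a nonempty compact set $\mathcal B\subset\prod_i[0,C_i^T)$ with the following property. For each $b\in\mathcal B$ there are a probability vector $\omega$ and points $b^1,\ldots,b^N\in\mathcal B$ such that
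\begin{equation}\label{eq-cert}
b_i\ge\sum_{j\ne i}\omega_jR_i^T(b_i^j),\qquad i\in\mathcal N.
\end{equation}
Let $\Tc$ be the supremum of all $T$ that admit a certificate.
\end{definition}

A $T$-certificate is also a certificate for every smaller period. It can be read as a random schedule, which in state $b$ serves node $j$ with probability $\omega_j$ and then moves to $b^j$. The scheduler below is deterministic. It reads the errors and does at least as well as this average.

Given a $\bar T$-certificate $\mathcal B$ and $\rho\ge0$, define
\begin{equation}\label{eq-S}
S(e):=\min_{b\in\mathcal B}\sum_iR_i^{\bar T}(b_i)|e_i|^2 .
\end{equation}
At $t_k$, a transmission takes place if and only if
\begin{equation}\label{eq-etm}
S(e)\ge\rho\varphi(x),
\end{equation}
and the node served is any
\begin{equation}\label{eq-prot}
j\in\arg\min_{l\in\mathcal N}S(e^{[l]}).
\end{equation}

\subsection{The Exact Shared MASP}

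\begin{theorem}\label{thm-1}
Under Assumption~\ref{asn-2}, $T^*=\Tc$. More precisely:
\begin{itemize}
\item[(i)] Let $\mathcal B$ be a $\bar T$-certificate and let Assumption~\ref{asn-1} hold. If $\rho\in[0,1]$, $\rho\bar L<1$ and
\begin{equation}\label{eq-trade}
T+\frac{\rho}{1-\rho\bar L}<\bar T,
\end{equation}
then \eqref{eq-sys} is ISS under \eqref{eq-etm}--\eqref{eq-prot}.
\item[(ii)] If $T>\Tc$, there are a locally Lipschitz system in $\mathcal P$, an initial state and a constant sampling period $h\le T$ with the following property. For every scheduler, some bounded feedforward input gives $|\eta(t)|\ge1$ for all $t\ge0$, with $w=0$.
\end{itemize}
\end{theorem}

The proofs of all results in Sections~\ref{sec-main} and~\ref{sec-exp} are given in Appendix~\ref{app-B}. The conditions in \cite{CTN,WPNH,RD} are sufficient for a given protocol, whereas Theorem~\ref{thm-1} optimizes over all protocols and has a converse. In (ii), the system is chosen before the scheduler. Knowing the model and the full state therefore does not help in the worst case, as long as the future feedforward is unknown. A particular system may, of course, tolerate longer periods.

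\subsection{The Cost of Merging}

\begin{theorem}\label{thm-2}
For all $\gamma_i>0$ and $L_i\ge0$,
\begin{equation}\label{eq-bounds}
\Th/2<T^*\le\Th .
\end{equation}
The equality $T^*=\Th$ holds if and only if $T_1/\Th,\ldots,T_N/\Th$ are the moduli of an exact covering system. The constant $1/2$ cannot be increased, even for $N=2$.
\end{theorem}

The lower bound is the familiar rounding to powers of two \cite{Holte}, and the link between full load and covering systems is known for fixed schedules \cite{Holte,KLS}. The new content is that the upper bound, its equality case and the sharpness of $1/2$ hold for all error-dependent schedulers. Such schedulers may leave node $i$ unserved for much longer than $T_i$, so counting deadlines does not apply to them.

\begin{remark}
Deciding whether $T^*=\Th$ is NP-hard, even for $L_i=0$ and rational $\gamma_i$. Given positive integers with $\sum_i1/a_i=1$, take $\gamma_i=1/a_i$, so that $T_i/\Th=a_i$. By Theorem~\ref{thm-2} and Lemma~\ref{lem-share} below, $T^*=\Th$ if and only if the $a_i$ are schedulable. That problem is NP-complete \cite[Cor.~5.1]{KM}, even in unary encoding \cite{KLS}.\hfill$\square$
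\end{remark}

\section{Explicit Sampling Periods}\label{sec-exp}

\subsection{Identical Nodes}

The TOD protocol \cite{WYB} serves a node with the largest $|e_i|$. Write $|e_{(1)}|\ge\cdots\ge|e_{(N)}|$ for the ordered errors.

\begin{theorem}\label{thm-3}
If all pairs $(\gamma_i,L_i)$ are equal, then $T^*=T_1/N$. For every $\bar T\in(0,T_1/N)$, the conclusion of Theorem~\ref{thm-1}(i) holds for the TOD protocol and the ETM \eqref{eq-etm} with
\begin{equation}\label{eq-sorted}
S(e)=\sum_{k=1}^NP_1(k\bar T)\,|e_{(k)}|^2 .
\end{equation}
\end{theorem}

In \eqref{eq-sorted}, the largest error has the smallest weight, because it is removed first. The result also applies when only the whole vector $g=(g_1,\ldots,g_N)$ is bounded.

\begin{corollary}\label{cor-1}
Let Assumption~\ref{asn-1} hold with $\gamma_i=\gamma$, with $\sum_iH_i^2$ replaced by $H^2$, and with \eqref{eq-g} replaced by $|g|\le L|e|+H$, where $L\ge0$. Then the time-triggered TOD protocol renders \eqref{eq-sys} ISS whenever
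\begin{equation}\label{eq-tod}
T<\frac{\pi}{2N(\gamma+L)} .
\end{equation}
\end{corollary}

The bound of \cite{CTN} for TOD is, with $\lambda^2=(N-1)/N$,
\begin{equation}\label{eq-ctn}
\int_\lambda^{1/\lambda}\frac{d\phi}{2L\phi+\gamma(1+\phi^2)}\le\frac{\ln\frac N{N-1}}{2(\gamma+L)} .
\end{equation}
Thus \eqref{eq-tod} is larger by at least the factor $\pi/(N\ln\frac N{N-1})$, which exceeds $2.26$ for $N=2$ and increases to $\pi$. The result of \cite{CTN} needs only a bound on the derivative of $|e|$. The norm bound in Corollary~\ref{cor-1} is stronger, but it is the standard way to verify that hypothesis \cite{NT,RD}.

\subsection{Unequal Nodes}

We first record what periodic schedules cannot do.

\begin{proposition}\label{prop-1}
For all $\gamma_i>0$ and $L_i\ge0$, we have $\Tp\le\frac12\min_iT_i$.
\end{proposition}

From now on, $L_i=0$. The proof of Corollary~\ref{cor-1} shows how a norm bound with $L>0$ is brought to this form. Define
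\[
\Psi(\xi):=\begin{cases}\dfrac{1+\sin\xi}{2\sin\xi},&0<\xi\le\pi/6,\\[2mm]2\cos^2\xi,&\pi/6\le\xi<\pi/2.\end{cases}
\]

\begin{theorem}\label{thm-4}
Let $N=2$, $L_1=L_2=0$ and $\gamma_1\ge\gamma_2$. Then $T^*$ is the unique solution in $(0,T_1)$ of
\begin{equation}\label{eq-two}
\tan^2(\gamma_1T)=\Psi(\gamma_2T).
\end{equation}
Every smaller period is achieved by a weighted TOD protocol.
\end{theorem}

It follows that $T^*>T_1/2\ge\Tp$ whenever $\gamma_1>\gamma_2$. As $\gamma_2/\gamma_1\to0$, we have $T^*/\Th\to1$, while $\limsup\Tp/\Th\le1/2$. The next result shows that error-dependent scheduling stays above one half for any number of nodes.

\begin{theorem}\label{thm-5}
If $L_i=0$ for all $i\in\mathcal N$, then $T^*\ge\frac23\Th$.
\end{theorem}

\begin{remark}
We do not claim that $2/3$ is optimal. The example in Section~\ref{subsec-ex2} shows that the best constant is below $0.795$. By Theorem~\ref{thm-2}, the hypothesis on $L_i$ cannot be dropped.\hfill$\square$
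\end{remark}

\section{Numerical Examples}\label{sec-ex}

\subsection{Two Robot Arms on One Network}

In \cite[Sec.~VII-A]{RD}, each of two arms has a TOD network with three nodes. We take as given the constants reported there, $(\gamma,L)=(22.9436,5.1303)$ and $(30.9839,6.9282)$. By \eqref{eq-ctn}, the classical bounds for the two separate networks are below $0.00723$ and $0.00535$.\footnote{The larger values $0.02795$ and $0.0211$ printed in \cite{RD} do not satisfy condition (36) of that paper. That condition forces $\phi_{i0}(T_i)\ge\lambda_i^2\phi_{i0}(0)$, which again gives the upper bound in \eqref{eq-ctn}.} Together they require more than $325$ sampling instants per unit time.

For any $\kappa>1$, the bound $|g|\le L|e|+H$ gives $|g|^2\le\kappa H^2+\frac{\kappa}{\kappa-1}L^2|e|^2$. Apply this to both arms with $\kappa=1.2236$ and multiply $V$ by $\kappa$. Assumption~\ref{asn-1} then holds for six nodes with $L_i=0$, $\gamma_i=37.92$ and $\varphi=K=0$. By Theorem~\ref{thm-3}, one delay-free TOD network with period $0.0069$ serves both arms, using about $145$ instants per unit time.

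\subsection{Free and Costly Mergers}\label{subsec-ex2}

Both $(T_1,T_2,T_3)=(2,4,4)$ and $(2,3,6)$ give $\Th=1$. In the first case, $T^*=1$. In the second, $T^*<1$ for every choice of $(\gamma_i,L_i)$ with these periods, since any two residue classes modulo $2$ and $3$ intersect.

Next, take $L_1=L_2=0$, $\gamma_1=\pi/3$ and $\gamma_2=\arcsin(1/5)$. Then $T_1=1.5$, and \eqref{eq-two} gives $T^*=1$ exactly. Here $\Tp\le0.75$, $\Th\approx1.2581$ and $T^*/\Th\approx0.7949$.

\section{Conclusions}\label{sec-con}

We characterized the worst-case sampling period of a delay-free network shared by nodes with given emulation constants. Merging dedicated networks is free exactly for exact covering systems. TOD is optimal for identical nodes, and reading the errors can strictly enlarge the period for unequal ones.

Three questions remain open. The best constant in Theorem~\ref{thm-5} lies between $2/3$ and $0.795$ and is unknown. The transmission delays allowed in \cite{RD} are not covered here. Finally, the rule \eqref{eq-prot} uses all the norms $|e_i|$. We have reduced it to a comparison of local priorities only for identical nodes and for two nodes.

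\appendices

\section{Auxiliary Lemmas}\label{app-A}

\begin{lemma}\label{lem-J}
Let $0<h<T_i$ and $q,q'\ge0$. The nonnegative arc
\[
u(t)=[\sqrt q\,s_i(h-t)+\sqrt{q'}\,s_i(t)]/s_i(h),\quad t\in[0,h],
\]
joins $\sqrt q$ to $\sqrt{q'}$, and $\int_0^h[\gamma_i^2u^2-(\dot u-L_iu)^2]\,dt$ equals
\[
J_i(q,q'):=-A_i^hq+2B_i^h\sqrt{qq'}-C_i^hq' .
\]
For $p\ge0$, the value of $\sup_{q'>0}[J_i(q,q')+pq']$ is $R_i^h(p)q$ if $p<C_i^h$. It is $0$ if $p=C_i^h$ and $q=0$, and it is $+\infty$ otherwise.
\end{lemma}

\begin{IEEEproof}
Since $\ddot u=(L_i^2-\gamma_i^2)u$, the integrand is the derivative of $L_iu^2-u\dot u$. Evaluation at the endpoints gives $J_i$. For the supremum, maximize a quadratic in $\sqrt{q'}$ and use \eqref{eq-mob}.
\end{IEEEproof}

\begin{lemma}\label{lem-clock}
Put $\Phi(b):=\sum_i\vartheta_i(b_i)/T_i$. Suppose that \eqref{eq-cert} holds, with the terms having $\omega_j=0$ omitted, and that $\vartheta_j(b_j^j)+T\le T_j$ for all $j$. Then
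\begin{equation}\label{eq-Phi}
\Phi(b)\ge\sum_j\omega_j\Phi(b^j)+T/\Th-1 .
\end{equation}
If equality holds, then $\omega_j=1$ for some $j$, and
\begin{equation}\label{eq-rigid}
\begin{gathered}
\vartheta_j(b_j)=0,\qquad\vartheta_j(b^j_j)=T_j-T,\\
\vartheta_i(b_i^j)=\vartheta_i(b_i)-T\quad(i\ne j).
\end{gathered}
\end{equation}
Moreover, $\Tc\le\Th$.
\end{lemma}

\begin{IEEEproof}
Apply Jensen's inequality to \eqref{eq-cert}, giving weight $\omega_i$ to the value $0$. This yields
\begin{align*}
\vartheta_i(b_i)&\ge\sum_{j\ne i}\omega_j[\vartheta_i(b_i^j)+T]\\
&\ge\sum_j\omega_j\vartheta_i(b_i^j)+T-\omega_iT_i .
\end{align*}
Divide by $T_i$ and sum to obtain \eqref{eq-Phi}. The first inequality is strict if $0<\omega_i<1$, because $\vartheta_i$ is strictly concave and $R_i^T>0$. Equality in \eqref{eq-Phi} thus forces $\omega_j=1$ for some $j$, and the two displayed inequalities, now equalities, give \eqref{eq-rigid}. Finally, applying \eqref{eq-Phi} to a minimizer of $\Phi$ on a $T$-certificate gives $T\le\Th$.
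\end{IEEEproof}

Definition~\ref{def-cert} applies to any nonempty subset of the nodes. A single node $i$ has the certificate $\{0\}$ for every $T<T_i$.

\begin{lemma}\label{lem-share}
Let $\mathcal G\subsetneq\mathcal N$. Suppose that a periodic assignment of the integer slots gives each $i\notin\mathcal G$ one of any $a_i$ consecutive slots, where $a_iT<T_i$. If $\mathcal G\ne\emptyset$, suppose also that the multiples of a positive integer $m$ are reserved for $\mathcal G$, and that $\mathcal G$ has an $mT$-certificate. Then $\mathcal N$ has a $T$-certificate.
\end{lemma}

\begin{IEEEproof}
Give any unused slots to one node outside $\mathcal G$. Let $l_i(k)\le a_i-1$ be the distance from slot $k$ to the first slot of $i$ at or after $k$. Define $l(k)\le m-1$ likewise for $\mathcal G$. For each $k$ and each $\tilde b$ in the certificate of $\mathcal G$, form the point
\[
b_i=P_i(l_i(k)T)\ \ (i\notin\mathcal G),\qquad b_i=R_i^{l(k)T}(\tilde b_i)\ \ (i\in\mathcal G).
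\]
These points form a compact subset of $\prod_i[0,C_i^T)$. If slot $k$ belongs to $j\notin\mathcal G$, take $\omega_j=1$ and the successor indexed by $(k+1,\tilde b)$. If it belongs to $\mathcal G$, take the probabilities of $\tilde b$ and the successors indexed by $(k+1,\tilde b^j)$. In both cases, \eqref{eq-cert} follows from $R_i^T\circ R_i^\tau=R_i^{T+\tau}$.
\end{IEEEproof}

\begin{lemma}\label{lem-two}
Let $N=2$ and $0<T<\min_iT_i$. For $p\ge P_i(T)$, put $F_i(p):=1-(R_i^T)^{-1}(p)/p\in(0,1]$. A $T$-certificate exists if and only if some $p_i\ge P_i(T)$ satisfy
\begin{equation}\label{eq-F}
p_1F_2(p_2)<C_1^T,\qquad p_2F_1(p_1)<C_2^T .
\end{equation}
If $L_i=0$, $\xi_i=\gamma_iT$ and $\xi_i\le\alpha<\pi/2$, then
\begin{equation}\label{eq-Ftrig}
F_i(\gamma_i\tan\alpha)=\frac{2\sin\xi_i}{\sin\xi_i+\sin(2\alpha-\xi_i)} .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Given a certificate, let $p_i:=\min_{b\in\mathcal B}R_i^T(b_i)$, and let $b$ attain $p_1$. Then $b_1\ge\omega_2p_1$, which means $\omega_1\ge F_1(p_1)$. Hence $C_2^T>b_2\ge\omega_1p_2\ge p_2F_1(p_1)$. The other inequality is symmetric.

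Conversely, take the two points
\begin{align*}
b^1&=\big(p_1F_2(p_2),\,(R_2^T)^{-1}(p_2)\big),\\
b^2&=\big((R_1^T)^{-1}(p_1),\,p_2F_1(p_1)\big).
\end{align*}
With successors $b^1,b^2$, inequality \eqref{eq-cert} holds at $b^1$ for $\omega_2=F_2(p_2)$, and at $b^2$ for $\omega_1=F_1(p_1)$. Formula \eqref{eq-Ftrig} follows from \eqref{eq-tan}.
\end{IEEEproof}

The last lemma turns error profiles with positive average payoff into solutions of an actual closed loop.

\begin{lemma}\label{lem-real}
Let $\bar u,\nu,D>0$. There are a locally Lipschitz system in $\mathcal P$ and an initial state with the following property. Fix a sampling sequence and a record of transmissions. Let $u_i:[0,\infty)\to[0,\bar u]$ be Lipschitz on the sampling intervals, with a common constant. Suppose that $u_i(0^+)=0$, that $u_i$ jumps only to $0$, and that $u_i(t_k^+)=0$ whenever $i$ is served at $t_k$. Suppose also that, for all $t\ge t'\ge0$,
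\begin{equation}\label{eq-pay}
\int_{t'}^t\sum_i[\gamma_i^2u_i^2-(\dot u_i-L_iu_i)_+^2]\ge\nu(t-t')-D .
\end{equation}
Then some bounded $d$ gives $|\eta(t)|\ge1$ for all $t\ge0$, with $w=0$. On $(t_k,t_{k+1})$, this input depends only on $u$ before $t_{k+1}$ and on the transmissions up to $t_k$.
\end{lemma}

\begin{IEEEproof}
\textbf{Step 1: The System.} Put $V_0:=2+N\bar u^2+D$ and
\[
\mu:=\min\Big\{1,\frac{\nu}{2V_0}\Big\},\quad\theta:=\min\Big\{\min_i\gamma_i^2,\frac{\nu}{2N\bar u^2}\Big\}.
\]
Let $\eta=x=(r,y)\in\R\times\R^N$. Node $i$ transmits $y_i$ to a zero-order hold $\hat y_i$. Thus $e=\hat y-y$ and $g=-f_y$. Define
\[
\Pi(e,d):=\sum_i[(\gamma_i^2-\theta)e_i^2-(|d_i|-L_i|e_i|)_+^2]
\]
and, for $r>0$,
\[
f^1:=\Big(\frac{-\mu|x|^2+2\langle y,d\rangle+\Pi(e,d)}{2r},\,-d\Big).
\]
Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ for $r\le1/2$ and to $1$ for $r\ge1$. Set $f:=\chi(r)f^1-(1-\chi(r))x$. This field is locally Lipschitz, and $(x,e)=0$ is a solution for every $d$.

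Take $V=|x|^2$, $\varphi=K=0$ and $H_i=(|g_i|-L_i|e_i|)_+$. Then \eqref{eq-g} and \eqref{eq-phi} hold, and \eqref{eq-V} follows from
\begin{multline*}
2\langle x,f\rangle+\sum_i(|f_{y_i}|-L_i|e_i|)_+^2\\
\le-\mu|x|^2+\sum_i(\gamma_i^2-\theta)e_i^2 .
\end{multline*}
This inequality is an equality for $f^1$. It holds for the field $-x$, where its left side is at most $-|x|^2$. The left side is convex in the field, so the inequality holds for $f$. The system therefore belongs to $\mathcal P$.

\textbf{Step 2: The Input.} Start from $r=\sqrt{V_0}$ and $y=e=0$. Let $v_i(t)$ be the supremum of $u_i$ since the last service of node $i$, or since time $0$ if there was none. Between services, $v_i$ starts at zero and is nondecreasing and Lipschitz. Almost everywhere, either $\dot v_i=0$, or $v_i=u_i$ and $\dot v_i=\dot u_i$. Consequently,
\begin{equation}\label{eq-v}
u_i\le v_i\le\bar u,\qquad(\dot v_i-L_iv_i)_+\le(\dot u_i-L_iu_i)_+ .
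\end{equation}
Let $\varsigma_i=1$ if $\hat y_i\ge0$ and $\varsigma_i=-1$ otherwise, and apply $d_i=\varsigma_i\dot v_i$.

As long as $r\ge1$, we have $e_i=\varsigma_iv_i$ and $|y_i|=\big||\hat y_i|-v_i\big|$. Induction over the services gives $|\hat y_i|,|y_i|\le\bar u$. Moreover, $\dot V=-\mu V+\Pi$, and \eqref{eq-pay}--\eqref{eq-v} give $\int_{t'}^t\Pi\ge\nu(t-t')/2-D$. If $V(t)<V_0$, let $t'$ be the last earlier time with $V(t')=V_0$. Then
\[
V(t)\ge V_0+(\nu/2-\mu V_0)(t-t')-D\ge V_0-D .
\]
Hence $r^2=V-|y|^2\ge2$, so $r$ never reaches $1$. Since $\Pi$ is bounded, the solution is bounded and exists for all time.
\end{IEEEproof}

\section{Proofs of Main Results}\label{app-B}

\subsection{Proof of Theorem \ref{thm-1}}

Steps 1--3 prove (i), and Steps 4--6 prove (ii). For $\rho=0$, the scheduler in (i) does not depend on the system, so the two parts give $T^*=\Tc$.

\textbf{Step 1: Lyapunov Function.} Let $b\in\mathcal B$ attain the minimum in $S(e(t_k^+))$. On $(t_k,t_{k+1}]$, put $p_i(t):=R_i^{\bar T-(t-t_k)}(b_i)$ and
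\[
\Sigma:=\sum_ip_i|e_i|^2,\qquad U:=V+\max\{\Sigma,\rho\varphi\}.
\]
Then $\Sigma(t_k^+)=S(e(t_k^+))$ and $p_i\ge b_i$. By \eqref{eq-ric} and the compactness of $\mathcal B$, there is a constant $\bar p$ such that
\begin{equation}\label{eq-p}
\gamma_i^2(\bar T-T)\le p_i\le\bar p .
\end{equation}

\textbf{Step 2: Flows.} From \eqref{eq-ric}, \eqref{eq-g} and $2p_i|e_i|H_i\le p_i^2|e_i|^2+H_i^2$,
\[
\dot\Sigma\le\sum_i(H_i^2-\gamma_i^2|e_i|^2).
\]
Almost everywhere, the derivative of a maximum of two absolutely continuous functions equals that of any function attaining it.

\emph{Case 1: $\Sigma\ge\rho\varphi$.} Adding \eqref{eq-V} gives
\[
\dot U\le-\mu V-(\theta/\bar p)\Sigma+\zeta(|w|).
\]

\emph{Case 2: $\Sigma<\rho\varphi$.} By \eqref{eq-p}, $\sum_i\gamma_i^2|e_i|^2\le\rho\varphi/(\bar T-T)$. Since $\rho\le1$, \eqref{eq-V} and \eqref{eq-phi} give
\[
\dot U\le-\mu V-\Big(1-\rho\bar L-\frac{\rho}{\bar T-T}\Big)\varphi+2\zeta(|w|).
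\]
The bracket is positive by \eqref{eq-trade}.

In both cases, $\dot U\le-cU+2\zeta(|w|)$ for a constant $c>0$.

\textbf{Step 3: Jumps.} Just before the decision at $t_{k+1}$, \eqref{eq-cert} gives
\[
\Sigma\ge\sum_j\omega_j\sum_{i\ne j}R_i^{\bar T}(b_i^j)|e_i|^2\ge\min_jS(e^{[j]}).
\]
If a node is served, the last expression is the new value of $\Sigma$, so $U$ does not increase. Otherwise the new value is $S(e)<\rho\varphi$, and $U^+=V+\rho\varphi\le U$. Therefore
\[
U(t)\le e^{-ct}U(0^+)+(2/c)\,\zeta(\|w\|_\infty).
\]
Together with \eqref{eq-p} and the bounds on $V$ and $\varphi$, this proves \eqref{eq-iss}.

\textbf{Step 4: A Concave Game.} By Lemma~\ref{lem-clock}, $\Tc\le\Th<\min_iT_i$. Choose $\Tc<T'<h\le T$ with $h<\min_iT_i$. For $q,q'\in[0,\infty)^N$, let $J(q,q'):=\sum_iJ_i(q_i,q_i')$, with $J_i$ from Lemma~\ref{lem-J}. Define $Q_0:=0$ and
\begin{align*}
M_n(q)&:=\min_jQ_n(q^{[j]}),\\
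Q_{n+1}(q)&:=\sup_{q'\ge0}[J(q,q')+M_n(q')].
\end{align*}
Since $Q_1\ge0$, both sequences are nondecreasing, with values in $[0,\infty]$. The function $J$ is positively homogeneous in $(q,q')$, and it is superadditive by the Cauchy--Schwarz inequality. By induction, $Q_n$ and $M_n$ have both properties. So do their limits $Q$ and $M$, which satisfy
\[
M(q)=\min_jQ(q^{[j]}),\qquad Q(q)\ge J(q,q')+M(q').
\]

\textbf{Step 5: $Q_n(0)>0$ for Some $n$.} Suppose not. Then $0\le M(q')\le-J(0,q')=\sum_iC_i^hq_i'$, so $M$ is finite and concave. The set
\[
\mathcal B:=\Big\{b\in\prod_i[0,C_i^h]:\langle b,q\rangle\ge M(q)\ \text{for all }q>0\Big\}
\]
is nonempty, compact and convex, and $C_i^h<C_i^{T'}$. We show that it is a $T'$-certificate.

We first claim that, for all $q\ge0$,
\begin{equation}\label{eq-Qlow}
Q(q)\ge\min_{b\in\mathcal B}\sum_iR_i^{T'}(b_i)q_i .
\end{equation}
We may assume $Q(q)<\infty$. On the open orthant, the convex function $Q(q)-J(q,\cdot)$ dominates the concave function $M$. By separation, an affine function $a+\langle b,\cdot\rangle$ lies between them. The homogeneity of $M$ gives $a\ge0$ and $\langle b,\cdot\rangle\ge M\ge0$ on the open orthant, so $b\ge0$. Thus
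\[
Q(q)\ge\sum_i\sup_{q_i'>0}[J_i(q_i,q_i')+b_iq_i'].
\]
By Lemma~\ref{lem-J}, $b_i\le C_i^h$, and the $i$-th supremum is at least $R_i^{T'}(b_i)q_i$. Hence $b\in\mathcal B$, and \eqref{eq-Qlow} follows.

Let $Z$ be the compact set of the vectors
\[
\big(R_1^{T'}(b_1'),\ldots,R_N^{T'}(b_N')\big)^{[j]},\qquad b'\in\mathcal B,\ j\in\mathcal N.
\]
For any $b\in\mathcal B$ and $q>0$, \eqref{eq-Qlow} gives
\[
\langle b,q\rangle\ge\min_jQ(q^{[j]})\ge\min_{z\in Z}\langle z,q\rangle .
\]
The outer inequality extends to $q\ge0$ by continuity. By separation again, $b$ lies in the closed convex set $\operatorname{conv}Z+[0,\infty)^N$. In a convex combination dominated by $b$, let $\omega_j$ be the total weight of the terms with index $j$. Let $b^j\in\mathcal B$ be the weighted mean of their points $b'$, or any point of $\mathcal B$ if $\omega_j=0$. The convexity of $R_i^{T'}$ gives \eqref{eq-cert}. This contradicts $T'>\Tc$.

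\textbf{Step 6: Realization.} Fix $n$ and a real number $\delta$ with $0<\delta<Q_n(0)$. Unfolding the recursion gives a strategy for $n$ rounds that starts from $q=0$. In each round it chooses $q'$, receives an index $j$, and moves to $(q')^{[j]}$. Its total payoff $\sum J(q,q')$ exceeds $\delta$ for every sequence of indices. It uses only finitely many pairs $(q,q')$.

Let $t_k=kh$. In each round, let the $u_i$ follow the arcs of Lemma~\ref{lem-J}. Give the strategy the index of the node served, or the index $1$ if no node is served. After every $n$ rounds, reset all $u_i$ to zero and restart.

Only finitely many arcs occur, and each block of $n$ rounds contributes at least $\delta$ to the integral in \eqref{eq-pay}. The hypotheses of Lemma~\ref{lem-real} therefore hold with $\nu=\delta/(nh)$ and with constants $\bar u,D$ that do not depend on the decisions. Take the system given by that lemma. For any scheduler, its decisions and the input $d$ are determined successively, interval by interval. This proves (ii).

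\subsection{Proof of Theorem \ref{thm-2}}

\textbf{Step 1: The Bounds.} The upper bound follows from Theorem~\ref{thm-1} and Lemma~\ref{lem-clock}. For the lower bound, let $a_i$ be the power of two in $[T_i/\Th,2T_i/\Th)$. Then $\sum_i1/a_i\le1$. By (F1) and Lemma~\ref{lem-share} with $\mathcal G=\emptyset$, we get $T^*\ge\min_iT_i/a_i>\Th/2$.

\textbf{Step 2: The Equality Case.} If the numbers $T_i/\Th$ are the moduli of an exact covering system, they are schedulable. Lemma~\ref{lem-share} then gives $T^*\ge\Th$.

Conversely, let $T:=\Th=T^*$. Take $h_n\uparrow T$ and $h_n$-certificates $\mathcal B_n$. All of them lie in $\prod_i[0,C_i^{h_1}]$. Hence
\[
\mathcal B_\infty:=\bigcap_m\overline{\bigcup_{n\ge m}\mathcal B_n}
\]
is nonempty and compact, and its points satisfy $\vartheta_i(b_i)+T\le T_i$.

Given $b\in\mathcal B_\infty$, choose a subsequence along which points of $\mathcal B_n$ converge to $b$, their probability vectors converge to some $\omega$, and their successors converge to some $b^j\in\mathcal B_\infty$. If $\omega_j>0$ and $i\ne j$, the corresponding values of $R_i^{h_n}$ stay bounded by \eqref{eq-cert}. They therefore converge to the finite value $R_i^T(b_i^j)$. Dropping the other terms, which are nonnegative, shows that Lemma~\ref{lem-clock} applies to $b$.

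Now let $b$ minimize $\Phi$ on $\mathcal B_\infty$. Since $T=\Th$, \eqref{eq-Phi} must be an equality. Thus \eqref{eq-rigid} holds for one index $j$, and $b^j$ is again a minimizer. Iteration gives an infinite sequence of selected nodes.

By \eqref{eq-rigid}, the nonnegative clock $\vartheta_i(b_i)$ drops by $T$ whenever $i$ is not selected. Every node is therefore selected infinitely often. When $i$ is selected, its clock is $0$ and is reset to $T_i-T$. Consecutive selections of $i$ are thus exactly $T_i/T$ steps apart. These arithmetic progressions partition the nonnegative integers, so their residue classes partition $\mathbb Z$.

\textbf{Step 3: Sharpness of $1/2$.} Let $N=2$, $\epsilon\in(0,1)$ and $T=(1+\epsilon)/2$. Fix $L_2=0$ and $T_2=1/\epsilon$. By \eqref{eq-Ftrig}, $F_2$ is bounded below by a positive constant. For each $L_1$, \eqref{eq-clock} provides a $\gamma_1$ with $T_1=1$. Since $\dot P_1\ge2L_1P_1$, the first inequality in \eqref{eq-F} implies
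\[
F_2(p_2)<P_1(1-T)/P_1(T)\le e^{-2L_1\epsilon}.
\]
This is impossible for large $L_1$. For such $L_1$, we have $T^*\le T$, that is, $T^*/\Th\le(1+\epsilon)^2/2$.

\subsection{Proof of Theorem \ref{thm-3} and Corollary \ref{cor-1}}

Theorem~\ref{thm-2} gives $T^*=T_1/N$. For $N\bar T<T_1$, let $\mathcal B$ consist of all permutations of
\[
\big(P_1(0),P_1(\bar T),\ldots,P_1((N-1)\bar T)\big).
\]
Given $b\in\mathcal B$, let $j$ be its zero coordinate and take $\omega_j=1$. Obtain $b^j$ by giving coordinate $j$ the argument $(N-1)\bar T$ and lowering all other arguments by $\bar T$. Then \eqref{eq-cert} holds.

By the rearrangement inequality, \eqref{eq-S} equals \eqref{eq-sorted}. This function is symmetric and nondecreasing in the norms $|e_i|$. Removing a largest error therefore minimizes $S(e^{[j]})$, so TOD satisfies \eqref{eq-prot}.

For the corollary, put $\kappa:=1+L/\gamma$. Young's inequality gives $|g|^2\le L(L+\gamma)|e|^2+\kappa H^2$. Hence
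\begin{align*}
\langle\nabla(\kappa V),f\rangle&\le-\mu\kappa V+[(\gamma+L)^2-\kappa\theta]|e|^2\\
&\quad-|g|^2+\kappa\zeta(|w|).
\end{align*}
Assumption~\ref{asn-1} thus holds for $\kappa V$ with $\gamma_i=\gamma+L$, $L_i=0$, $H_i=|g_i|$ and $\varphi=K=0$. Apply the theorem with $\rho=0$.

\subsection{Proof of Proposition \ref{prop-1}}

Let $T_1=\min_iT_i$, $T>T_1/2$ and $t_k=kT$. In a periodic sequence, either node $1$ misses a slot in every period, or node $2$ is never served. In both cases, some node $i$ is unserved inside disjoint, periodically recurring intervals of a fixed length $\ell>T_i$.

On such an interval, starting at $t'$, put $u_i(t)=s_i(\min\{t-t',T_i\})$. Let $u_i$ vanish elsewhere, and let all other components vanish. Over the first $T_i$ time units, the integral in \eqref{eq-pay} is at least $[L_is_i^2-s_i\dot s_i]_0^{T_i}=0$. The rest of the interval contributes $\gamma_i^2s_i(T_i)^2(\ell-T_i)>0$. Lemma~\ref{lem-real} now gives a system in $\mathcal P$ that is not ISS under this sequence.

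\subsection{Proof of Theorem \ref{thm-4}}

Let $0<T<T_1$. Put $\xi_i=\gamma_iT$, $k_i=\tan\xi_i$, $p_i=\gamma_i\lambda_i$ and $G_i(\lambda):=k_i(1+\lambda^2)/(1+k_i\lambda)$. By Lemma~\ref{lem-two}, a certificate exists if and only if some $\lambda_i\ge k_i$ satisfy
\begin{equation}\label{eq-G}
k_1G_2(\lambda_2)<\lambda_2/\lambda_1,\qquad k_2G_1(\lambda_1)<\lambda_1/\lambda_2 .
\end{equation}
Here $G_i(k_i)=k_i$, and $G_i$ increases on $[k_i,\infty)$. We show that \eqref{eq-G} is solvable exactly when $k_1^2<\Psi(\xi_2)$.

\emph{Case 1: $k_1<1$.} Then $k_2<1$, and $\lambda_i=k_i$ solves \eqref{eq-G}. Also $k_1^2<1<\Psi(\xi_2)$.

\emph{Case 2: $k_1\ge1$.} Scaling both $\lambda_i$ down by a common factor preserves \eqref{eq-G}, so we may assume $\lambda_i=k_i$ for some $i$. The choice $\lambda_2=k_2$ would give $k_1\lambda_1<1$, which is false. Hence $\lambda_1=k_1$. With $\lambda_2=\tan\alpha$ and \eqref{eq-Ftrig}, the conditions become
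\[
\xi_2\le\alpha<\frac\pi2-\xi_2,\qquad k_1^2<\frac{\sin\xi_2+\sin(2\alpha-\xi_2)}{2\sin\xi_2}.
\]
If $\xi_2\ge\pi/4$, no such $\alpha$ exists, and $\Psi(\xi_2)\le1\le k_1^2$. Otherwise, the supremum of $\sin(2\alpha-\xi_2)$ is $1$ for $\xi_2\le\pi/6$ and $\sin3\xi_2$ for $\xi_2\ge\pi/6$. The supremum of the right side is then $\Psi(\xi_2)$.

The left side of \eqref{eq-two} increases from $0$ to $\infty$ on $(0,T_1)$. The right side is continuous, positive and decreasing. This proves the formula for $T^*$.

Finally, for any $\bar T$-certificate put $p_i=\min_{b\in\mathcal B}R_i^{\bar T}(b_i)$. Then $S(e^{[1]})=p_2|e_2|^2$ and $S(e^{[2]})=p_1|e_1|^2$. Thus \eqref{eq-prot} serves a node with the largest $p_i|e_i|^2$, which is a weighted TOD protocol.

\subsection{Proof of Theorem \ref{thm-5}}

Put $a_i:=T_i/T$ and order the nodes so that $a_1\le a_2\le\cdots$. We prove by induction on the number of nodes that $\sum_i1/a_i<2/3$ implies the existence of a $T$-certificate. This is clear for one node. Let $N\ge2$, and set $a_3=\infty$ if $N=2$. Note that $a_1>3/2$.

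\textbf{Step 1: Cases Settled by Rounding.} Let $\bar a_i:=\lceil a_i\rceil-1$, so that $\bar a_iT<T_i$. If $a_i>n$ for a positive integer $n$, then $1/\bar a_i\le\frac{n+1}n\cdot\frac1{a_i}$. This bounds $\sum_i1/\bar a_i$ as follows.
\begin{itemize}
\item If $a_1>4$, the bound is $\frac54\cdot\frac23=\frac56$.
\item If $3<a_1\le4$ and $a_2>5$, it is $\frac13+\frac65\cdot\frac5{12}=\frac56$.
\item If $3<a_1\le4<a_2\le5$ and $a_3>7$, it is $\frac13+\frac14+\frac87\cdot\frac{13}{60}<\frac56$.
\end{itemize}
In each case, (F2) and Lemma~\ref{lem-share} give a certificate.

\textbf{Step 2: Cases Settled by Induction.} We apply Lemma~\ref{lem-share}, with $\mathcal G$ the set of nodes not assigned below. By the induction hypothesis, it suffices that $m\sum_{i\in\mathcal G}1/a_i<2/3$.
\begin{itemize}
\item If $3<a_1\le4<a_2\le5$ and $a_3\le7$, give nodes $2$ and $3$ the residues $1$ and $3$ modulo $4$, and take $m=2$. The quantity is below $2(\frac23-\frac15-\frac17)<\frac23$.
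\item If $3<a_1\le a_2\le4$, give nodes $1$ and $2$ the residues $1$ and $2$ modulo $3$, and take $m=3$. The quantity is below $3(\frac23-\frac12)=\frac12$.
\item If $2<a_1\le3$, give node $1$ the odd slots, and take $m=2$. The quantity is below $2(\frac23-\frac13)=\frac23$.
\end{itemize}

\textbf{Step 3: Parameters for $3/2<a_1\le2$.} This is the only remaining case. Put $\xi_i:=\gamma_iT=\pi/(2a_i)$. Then
\[
0<\sigma:=\sum_{i\ge2}\xi_i<\bar\sigma:=\frac\pi3-\xi_1\le\frac\pi{12}.
\]
Take $(m,c)=(1,1)$ if $\bar\sigma\ge\pi/24$, and $(m,c)=(3,2.9)$ otherwise. In both cases, $2(m+2)\bar\sigma\le\pi/2$ and $\sin m\xi_i\ge c\sin\xi_i$ for $i\ge2$. For $m=3$, the latter follows from $3-4\sin^2(\pi/24)>2.9$. We also have
\begin{equation}\label{eq-num}
\tan^2(\pi/3-\bar\sigma)\le1+c\cos(2(m+2)\bar\sigma).
\end{equation}
Indeed, on each of the two ranges of $\bar\sigma$, the left side is convex and the right side is concave, so it suffices to check the endpoints. At $0$, the inequality reads $3\le3.9$. At $\pi/12$, it reads $1\le1$. At $\pi/24$, the left side is below $1.7$, while the two right sides exceed $1.707$ and $1.75$.

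Define $\varpi\in(0,1)$ by $1/\varpi=1+c\cos(2(m+2)\sigma)$. Since $\sigma<\bar\sigma$, \eqref{eq-num} gives
\begin{equation}\label{eq-w}
\varpi\tan^2\xi_1<1 .
\end{equation}

\textbf{Step 4: The Certificate.} For $i\ge2$, let $n_i$ be the power of two in $[\sigma/\xi_i,2\sigma/\xi_i)$. By (F1), some periodic sequence $(j_k)$ in $\{2,\ldots,N\}$ contains each $i$ among any $n_i$ consecutive terms. Let $l_i(k)\le n_i-1$ be the distance from $k$ to the first occurrence of $i$ at or after $k$. Put $\alpha_{ik}:=[m+(m+2)l_i(k)]\xi_i$, and define
\begin{align*}
b_1^{(k)}&=\varpi\gamma_1\tan\xi_1,&b_i^{(k)}&=\gamma_i\tan\alpha_{ik},\\
\hat b_1^{(k)}&=0,&\hat b_i^{(k)}&=\gamma_i\tan(\alpha_{ik}+\xi_i),
\end{align*}
for $i\ge2$. These finitely many points lie in $\prod_i[0,C_i^T)$, by \eqref{eq-w} and
\begin{equation}\label{eq-ang}
\alpha_{ik}+2\xi_i\le(m+2)n_i\xi_i<2(m+2)\sigma<\pi/2 .
\end{equation}

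At $\hat b^{(k)}$, take $\omega_1=1$ with successor $b^{(k)}$. Then \eqref{eq-cert} holds with equality.

At $b^{(k)}$, take $\omega_1=1-\varpi$ with successor $b^{(k)}$, and $\omega_{j_k}=\varpi$ with successor $\hat b^{(k+1)}$. For $i=1$, \eqref{eq-cert} is an equality. For $i\ge2$, write $\alpha=\alpha_{ik}$. If $i\ne j_k$, then $\alpha_{i,k+1}+2\xi_i=\alpha-m\xi_i$. If $i=j_k$, then $\alpha-m\xi_i=0$. In both cases, \eqref{eq-cert} reads
\[
\tan\alpha\ge(1-\varpi)\tan(\alpha+\xi_i)+\varpi\tan(\alpha-m\xi_i).
\]
This is equivalent to
\[
\frac1\varpi-1\le\frac{\sin m\xi_i}{\sin\xi_i}\cdot\frac{\cos(\alpha+\xi_i)}{\cos(\alpha-m\xi_i)} .
\]
By \eqref{eq-ang}, the right side is at least $c\cos(2(m+2)\sigma)=1/\varpi-1$. The points therefore form a $T$-certificate. This completes the induction, and Theorem~\ref{thm-1} gives $T^*\ge\frac23\Th$.

\end{document}
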